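\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{enumerate}
\usepackage{fullpage}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\rad}{\mathsf{rad}}
\newcommand{\leftm}{\{\!\!\{}
\newcommand{\rightm}{\}\!\!\}}
\newcommand*{\defin}[1]{\textbf{\emph{#1}}}

\title{With inexact distances, the WL test needs order $\Theta(n^{1-1/d})$\\ for clouds of $n$ points in dimension $d\ge 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

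\begin{abstract}
Delle Rose, Kozachinskiy, Rojas, Petrache and Barcel\'o proved that three iterations of the geometric Weisfeiler--Lehman (WL) test of order $d-1$ determine any point cloud in $\R^d$ up to isometry. Their test reads distances exactly. We ask what order is needed when each distance may carry a relative error $\eps$, and the cloud only has to be determined up to a bijection that changes distances by a factor of at most $D$. Our main result is that for all fixed $d\ge3$, $\eps>0$ and $D>(1+\eps)^2$, the necessary and sufficient order for clouds of $n$ points is $\Theta(n^{1-1/d})$. Thus in $\R^3$ an arbitrarily small error raises the order from $2$ to $\Theta(n^{2/3})$, even with unlimited iterations and arbitrarily large $D$. We then show that $\Theta(\log n)$ significant bits per distance are necessary and sufficient for a bounded order, and that for $d\ge5$ the threshold is at $2\log_2 n$ bits. Finally, our construction shows that for all $D>1+\eps>1$ it is NP-hard to tell pairs of clouds in $\R^3$ that are isometric up to a factor $1+\eps$ from pairs that are not isometric even up to a factor $D$.
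\end{abstract}

\section{Introduction}

{\bf Complete invariants of point clouds.}
Many neural networks for molecules and shapes see a point cloud, that is, a finite subset of $\R^d$, only through its pairwise distances. Their output is therefore invariant under isometries. Such a network is called \emph{complete} if it separates any two clouds that are not isometric. Completeness is usually established by comparing the network with a geometric version of the Weisfeiler--Lehman (WL) test.

\medskip
{\bf The geometric WL test.}
The test of order $\ell$, or $\ell$-WL, colors each $\ell$-tuple of points by its distance matrix and then repeatedly refines this coloring. It stores $n^\ell$ colors for a cloud of $n$ points, so the order governs its cost. Pozdnyakov and Ceriotti \cite{PC} showed that order $1$ is not complete in $\R^3$, and order $3$ was shown to be complete there in \cite{HAGD,LWHZ}. Delle Rose et al.~\cite{DKRPB} closed this gap: order $d-1$ is complete in $\R^d$ for every $d\ge2$, after three iterations. Complete architectures have since been built on their theorem \cite{HAD}. Its central feature is that the order does not depend on $n$. For graphs, in contrast, Cai, F\"urer and Immerman \cite{CFI} showed that order $\Omega(n)$ is required.

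These completeness results assume exact distances. A distance that has been measured, or stored as a floating-point number, is only known up to some relative error $\eps$. This loses little information: the table of approximate distances still determines the cloud up to a bijection that changes each distance by a factor of at most $(1+\eps)^2$. One would expect a test of bounded order to extract this information, perhaps with a worse factor. Can the theorem of \cite{DKRPB} be strengthened in this way?

\medskip
{\bf Our contribution.}
We show that it cannot, and we find the order that is needed instead.
\begin{itemize}
\item Fix $d\ge3$, an error $\eps>0$, however small, and a factor $D>(1+\eps)^2$, however large. To determine clouds of $n$ points in $\R^d$ up to a factor $D$, order $\Theta(n^{1-1/d})$ is necessary and sufficient. The lower bound holds for any number of iterations. It does not rely on very different scales: in our clouds the ratio between the largest and the smallest distance is $O(n^{1/d})$, which is the least possible up to a constant.

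\item We locate the precision at which bounded order becomes sufficient again. Order $2d+2$ suffices if $\eps\le c/n^2$ for a suitable constant $c$. For $d\ge5$ this is optimal: the order is unbounded whenever $\eps n^2\to\infty$. In $\R^3$ it is unbounded whenever $\eps n^{1/3}\to\infty$.

\item The difficulty is not specific to WL. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time test accepts all pairs of clouds in $\R^3$ that are isometric up to a factor $1+\eps$ and rejects all pairs that are not isometric up to a factor $D$.
\end{itemize}
Errors are taken in the worst case throughout. The two clouds in our examples have the same coarse shape. They consist of thin strands, and they differ in how these strands are connected. The new ingredient is a way of drawing linear systems over $\F_2$ in $\R^3$ so that every translation of the unknowns almost preserves \emph{all} distances, short and long. It lets us run the parity argument of \cite{CFI} in a fixed dimension, which by \cite{DKRPB} is impossible with exact distances.

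\medskip
{\bf Further related results.}
To our knowledge, the best previous lower bound on the order in $\R^3$, with or without errors, was the failure of order $1$. For exact distances, \cite{DKRPB} shows that order $2$ fails in $\R^6$ and reports a lower bound $\Omega(d)$. Hordan, Dym and Seppelt \cite{HDS} adapt the construction of \cite{CFI} to multigraphs with simple spectrum. Hordan et al.~\cite{HDPD} bound a different resource, the degree of separating polynomials. Stability of complete invariants is studied in \cite{WK,SRD}, for additive rather than relative perturbations. Dahan et al.~\cite{DGNN} study WL as an approximate isomorphism test for graphs under edit distance.

Kenyon, Rabani and Sinclair \cite{KRS} introduced the problem of finding a bijection of minimum distortion. Papadimitriou and Safra \cite{PS} proved it NP-hard to approximate within a factor of $3$ in $\R^3$, and a constant factor is also hard in the plane \cite{ESZ}. Larger factors were known when the optimal distortion is itself large \cite{HP}, and for general metric spaces \cite{KS}. We obtain every constant factor in $\R^3$, with an optimum arbitrarily close to $1$.

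\section{Formal Statement of the Main Results}

Let $S\subseteq\R^d$ be finite. An \defin{$\eps$-measurement} of $S$ is a symmetric function $a\colon S\times S\to\R$ such that
\[
(1+\eps)^{-1}\|x-y\|\le a(x,y)\le(1+\eps)\|x-y\|\qquad\text{for all }x,y\in S.
\]
We run the test of \cite{DKRPB} with $a$ in place of the distance.

{\bf Initial coloring.} A tuple $\bx=(x_1,\dots,x_\ell)\in S^\ell$ receives the color $\chi^{(0)}(\bx)=(a(x_i,x_j))_{i,j}$.

{\bf Iterative coloring.} Let $\bx[y/j]$ be $\bx$ with its $j$th entry replaced by $y$. Then
\[
\chi^{(i+1)}(\bx)=\Big(\chi^{(i)}(\bx),\ \leftm\big(a(x_j,y),\chi^{(i)}(\bx[y/j])\big)_{j=1}^{\ell}\mid y\in S\rightm\Big),
\]
where double braces denote a multiset. For $\ell\ge2$ the values $a(x_j,y)$ are redundant, so this formula covers both cases of the definition in \cite{DKRPB}. Two measurements are \defin{$\ell$-WL equivalent} if, for every $i$, they give the same multiset of colors $\chi^{(i)}$.

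A \defin{$D$-isometry} between clouds $S$ and $S'$ is a bijection $f\colon S\to S'$ with
\[
D^{-1}\|x-y\|\le\|f(x)-f(y)\|\le D\|x-y\|\qquad\text{for all }x,y\in S.
\]
For $D>(1+\eps)^2$, let $k_d(n,\eps,D)$ be the least $\ell\ge1$ with the following property: any two clouds of at most $n$ points in $\R^d$ that have $\ell$-WL equivalent $\eps$-measurements are $D$-isometric. This number is at most $n$, since an $n$-tuple can list the whole cloud.

\begin{Theorem}[Main Theorem]\label{main}
For all fixed $d\ge3$, $\eps>0$ and $D>(1+\eps)^2$, we have
\[
k_d(n,\eps,D)=\Theta\big(n^{1-1/d}\big).
\]
The lower bound holds for clouds whose diameter is $O(n^{1/d})$ times their smallest distance.
\end{Theorem}

In the next result, the error may depend on $n$.

\begin{Theorem}\label{precision}
For all $d\ge1$ and $D>1$ there is $c>0$ such that the following holds for every $n$ and every $\eps>0$ with $(1+\eps)^2<D$.
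\begin{enumerate}[(a)]
\item If $\eps\le c/n^2$, then $k_d(n,\eps,D)\le2d+2$.
\item If $d\ge5$, then $k_d(n,\eps,D)\ge c\,(\eps n^2)^{1/4}$.
\item If $d\ge3$, then $k_d(n,\eps,D)\ge c\,\eps^2n^{2/3}$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{hardness}
Fix $\eps>0$ and $D>1+\eps$. Given two clouds in $\R^3$ with rational coordinates, it is NP-hard to distinguish the case when they are $(1+\eps)$-isometric from the case when they are not $D$-isometric.
\end{Theorem}

\begin{Remark}
The lower bounds also limit networks that receive exact distances. Let $\Phi$ be a function of measurements that takes equal values on $\ell$-WL equivalent inputs. Suppose that it is $L$-Lipschitz in the logarithms of the off-diagonal entries, with respect to the maximum norm. If two clouds have $\ell$-WL equivalent $\eps$-measurements, then the values of $\Phi$ on their exact distances differ by at most $2L\eps$. By Theorem \ref{precision}(c), for fixed $\ell$ and $D$ there are clouds of at most $n$ points in $\R^3$ that are not $D$-isometric and whose outputs differ by only $O(Ln^{-1/3})$.
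\end{Remark}

\medskip
{\bf Organization of the paper.}
Section \ref{sec:drawing} contains the geometric construction behind all our lower bounds. We prove Theorem \ref{main} in Section \ref{sec:main}, Theorem \ref{precision} in Section \ref{sec:precision} and Theorem \ref{hardness} in Section \ref{sec:hardness}. The only external theorem we use is the hardness of Label Cover, in Section \ref{sec:hardness}.

\section{Linear systems can be drawn as point clouds}\label{sec:drawing}

We first describe the idea in $\R^3$. For a small $w>0$, place the vector $\alpha\in\F_2^r$ at the point $c(\alpha)=\sum_j\alpha_jw^j$ of a line. Up to a factor $1+O(w)$, the distance between two such points depends only on the first position where the vectors differ. Hence translations of $\F_2^r$ almost preserve distances. Now put two copies of this set on two skew perpendicular lines, and join them by segments. The points of these segments are
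\[
\big((1-t)\,c(\alpha),\ t\,c(\beta),\ t\big),\qquad 0\le t\le1.
\]
Each horizontal section is a Cartesian product (Figure \ref{fig}). So we can translate $\alpha$ and $\beta$ \emph{independently} and still almost preserve distances. Keeping only some of the segments encodes a relation between $\alpha$ and $\beta$. We do this along every edge of a suitable graph.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
\foreach \off/\hor/\ver in {0/1/0, 3.3/0.7/0.3, 6.2/0.3/0.7, 8.6/0/1}{
  \foreach \px in {-1,-0.65,0.65,1}{
    \foreach \py in {-1,-0.65,0.65,1}{
      \fill ({\off+\hor*\px},{\ver*\py}) circle (1.1pt);}}
  \node at (\off,-1.5) {\small $t=\ver$};}
\end{tikzpicture}
\caption{Horizontal sections of the segments joining two copies of $\F_2^2$.}
\label{fig}
\end{figure}

Below, $\be_1,\dots,\be_d$ is the standard basis of $\R^d$. By a \emph{lattice graph} we mean a finite graph $G=(V,E)$ without isolated vertices, with $V\subseteq\Z^d$ and with all edges of length $1$.

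\begin{Definition}
Let $G$ be a lattice graph, with a finite $\F_2$-vector space $A_v$ for each vertex $v$. A \defin{frame} of width $w$ and gap $g$, where $0<g\le w\le1/100$, is a family of maps $c_v\colon A_v\to\R^d$ such that
\begin{itemize}
\item $\|c_v(\alpha)\|\le w$ for all $\alpha$, and $\|c_v(\alpha)-c_v(\alpha')\|\ge g$ for all $\alpha\ne\alpha'$;
\item for each edge $uv$ and all $\alpha\in A_u$, $\beta\in A_v$, the vectors $c_u(\alpha)$, $c_v(\beta)$, $u-v$ are pairwise orthogonal.
\end{itemize}
\end{Definition}

Fix a frame and an integer $N\ge1$. A \defin{sample} $p$ consists of a \emph{support}, which is one vertex or the two ends of an edge, and of a \emph{weight} $\lambda_x(p)$ and a \emph{value} $p_x\in A_x$ for each $x$ in the support. The weights are positive multiples of $1/N$ with sum $1$. Outside the support we put $\lambda_x(p)=0$, and terms of weight zero are omitted from all sums. The \emph{base} and the \emph{position} of $p$ are
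\[
b(p)=\sum_x\lambda_x(p)\,x,\qquad P(p)=b(p)+\sum_x\lambda_x(p)\,c_x(p_x).
\]
The sample with support $\{v\}$ and value $\alpha$ is called a \defin{node} over $v$ and is denoted by $(v,\alpha)$.

\begin{Lemma}[The Distance Lemma]\label{l.distance}
Let $p,q$ be samples. Put $\mu_x=\min\{\lambda_x(p),\lambda_x(q)\}$ and
\[
M(p,q)=\Big(\|b(p)-b(q)\|^2+\sum_x\mu_x^2\,\|c_x(p_x)-c_x(q_x)\|^2\Big)^{1/2}.
\]
Then
\begin{equation}\label{eq:weights}
\sum_x|\lambda_x(p)-\lambda_x(q)|\le2\|b(p)-b(q)\|
\end{equation}
and
\begin{equation}\label{eq:model}
(1-2w)M(p,q)\le\|P(p)-P(q)\|\le(1+2w)M(p,q).
\end{equation}
\end{Lemma}
\begin{proof}
If the supports are disjoint, the left side of \eqref{eq:weights} is $2$. The bases then lie on disjoint vertices or edges of the integer grid, so they are at distance at least $1$. If both supports lie in one edge, \eqref{eq:weights} is an equality. Otherwise the supports are distinct edges $uv$ and $uv'$. With $t=\lambda_v(p)$ and $t'=\lambda_{v'}(q)$, the left side is $|t-t'|+t+t'=2\max\{t,t'\}$. The two edges are perpendicular or opposite, so $\|b(p)-b(q)\|\ge\max\{t,t'\}$.

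For \eqref{eq:model}, consider the vector
\[
z=\big(b(p)-b(q)\big)+\sum_x\mu_x\big(c_x(p_x)-c_x(q_x)\big).
\]
Its summands are pairwise orthogonal. Indeed, if $\mu_x>0$, then $b(p)-x$ and $b(q)-x$ are parallel to edges at $x$, so they are orthogonal to the image of $c_x$. Also, two vertices with $\mu_x>0$ are adjacent. Hence $\|z\|=M(p,q)$. Finally,
\[
P(p)-P(q)-z=\sum_x(\lambda_x(p)-\mu_x)\,c_x(p_x)-\sum_x(\lambda_x(q)-\mu_x)\,c_x(q_x).
\]
This vector has norm at most $w\sum_x|\lambda_x(p)-\lambda_x(q)|$, which is at most $2wM(p,q)$ by \eqref{eq:weights}.
\end{proof}

In particular,
\begin{equation}\label{eq:separation}
\|P(p)-P(q)\|\ge\tfrac12\|b(p)-b(q)\|,\qquad\text{and}\qquad\|P(p)-P(q)\|\ge\tfrac12g\mu_x\ \text{ if }p_x\ne q_x.
\end{equation}
Two distinct samples either have bases at least $1/N$ apart, or have the same weights and differ in a value. So their positions are at distance at least $\sigma=g/(2N)$. From now on we identify a sample with its position.

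\medskip
\noindent\textbf{\emph{Twins.}}
We mark the nodes so that they can be recognized from distances. Put $\tau=w^2\sigma/2$. Each node $p$ gets a \defin{twin}, the point $p+\tau_p\be_1$, where $0<\tau_p\le\tau$. A node and its twin form a \emph{twin pair}, and the twin has the same support as the node. Except in Section \ref{sec:hardness}, all $\tau_p$ are equal to $\tau$.

Let $U$ be the set of all samples and twins. For $x\in U$, let $\bar x$ be $x$ if $x$ is a sample, and the node of $x$ if $x$ is a twin. If $\bar x\ne\bar y$, then
\begin{equation}\label{eq:twins}
\big|\,\|x-y\|-\|\bar x-\bar y\|\,\big|\le2\tau\le w^2\|\bar x-\bar y\|.
\end{equation}

\medskip
\noindent\textbf{\emph{Shifts.}}
A \defin{shift} is an element $\gamma\in\prod_vA_v$. It sends a sample $p$ to the sample $p^\gamma$ with the same weights and with values $p_x+\gamma_x$. It sends the twin of $p$ to the twin of $p^\gamma$. This is a group action on $U$.

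A frame is \defin{$\eps$-symmetric} if, for any $N$ and any numbers $\tau_p$, we have $\|x^\gamma-y^\gamma\|\le(1+\eps)\|x-y\|$ for all shifts $\gamma$ and all $x,y\in U$ that do not form a twin pair. Shifts are involutions, so the same factor bounds their contraction. By \eqref{eq:twins}, a bound of this kind for samples extends to $U$ at the cost of a factor $(1+w^2)/(1-w^2)\le1+3w^2$.

\begin{Lemma}[The Symmetry Lemma]\label{l.symmetry}
Let $G$ be a lattice graph with a map $\iota\colon V\to\{1,\dots,d\}$ such that $\be_{\iota(u)}$, $\be_{\iota(v)}$, $u-v$ are pairwise orthogonal for every edge $uv$. Let $r\ge1$, and suppose that $\dim A_v\le r$ for all $v$. Then for every $0<w\le1/100$ there is a $10w$-symmetric frame of width $w$ and gap $w^r/4$.
\end{Lemma}
\begin{proof}
Choose a basis of each $A_v$, regard the coordinates $\alpha_1,\alpha_2,\dots$ of $\alpha$ as integers $0$ or $1$, and put
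\[
c_v(\alpha)=\Big(\tfrac12\sum_{j\ge1}\alpha_jw^j\Big)\be_{\iota(v)}.
\]
If $\alpha$ and $\alpha'$ first differ at position $j$, then $\|c_v(\alpha)-c_v(\alpha')\|$ lies between $\frac12w^j(1-2w)$ and $\frac12w^j(1+2w)$. So this is a frame with the stated width and gap. A shift does not change $j$, so it multiplies $M(p,q)$ by at most $\frac{1+2w}{1-2w}$. By \eqref{eq:model}, it multiplies distances between samples by at most $\big(\frac{1+2w}{1-2w}\big)^2\le1+9w$. It remains to note that $(1+9w)(1+3w^2)\le1+10w$.
\end{proof}

\begin{Definition}
A \defin{system} $R$ assigns to each edge $uv$ a coset $R_{uv}$ of a linear subspace $R^0_{uv}\subseteq A_u\times A_v$. These subspaces form the \emph{homogeneous system} $R^0$. A \emph{solution} of $R$ is an element $s\in\prod_vA_v$ with $(s_u,s_v)\in R_{uv}$ for all edges $uv$. The cloud $S(R)\subseteq U$ consists of all nodes, all twins, and all samples $p$ whose support is an edge $uv$ and for which $(p_u,p_v)\in R_{uv}$.
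\end{Definition}

A solution of $R$, used as a shift, maps $S(R^0)$ onto $S(R)$. Conversely, if the frame is thin and the sampling is fine, then any bijection of bounded distortion yields a solution.

\begin{Lemma}[The Rigidity Lemma]\label{l.rigidity}
Let $D\ge1$, $w\le1/(100D)$ and $N\ge1000D^2/g$. If there is a $D$-isometry $f\colon S(R^0)\to S(R)$, then $R$ has a solution $s$. Moreover, the twin pair of each node $(v,s_v)$ is the image of the twin pair of a node with value $0$.
\end{Lemma}
\begin{proof}
We first remove the twins. By \eqref{eq:twins}, distinct points of $U$ that do not form a twin pair are at distance at least $\sigma/2>D\tau$. So $f$ maps twin pairs to twin pairs. Both clouds have the same number of twin pairs. Hence $\bar f(p)=\overline{f(p)}$ is a bijection between the samples of the two clouds, and it maps the nodes onto the nodes. By \eqref{eq:twins}, it is an $L$-isometry for $L=2D$. Note that $w\le1/(50L)$ and $N\ge250L^2/g$.

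Nodes over the same vertex are at distance at most $2w$. Nodes over different vertices are at distance at least $1/2>2wL$. So there is a permutation $\pi$ of $V$ such that $\bar f$ maps the nodes over $v$ onto the nodes over $\pi(v)$. Define $s$ by $\bar f(v,0)=(\pi(v),s_{\pi(v)})$.

Fix an edge $uv$ and put $u'=\pi(u)$, $v'=\pi(v)$. We show that $u'v'$ is an edge and that $(s_{u'},s_{v'})\in R_{u'v'}$. This proves the lemma, because $\pi$ then maps $E$ injectively into itself, and hence onto itself.

Let $p_0=(u,0),p_1,\dots,p_N=(v,0)$ be the consecutive samples along $uv$ whose values are all $0$. They belong to $S(R^0)$. Put $q_j=\bar f(p_j)$ and $\rho=1/(4L)$. The chain $q_0,\dots,q_N$ has two properties.
\begin{enumerate}[(i)]
\item \emph{If $\lambda_x(q_j)\ge\rho$, then $x$ is in the support of $q_{j+1}$, and $q_j$ and $q_{j+1}$ have the same value at $x$.}

Indeed, $\|q_j-q_{j+1}\|\le2L/N<g\rho/8$. By \eqref{eq:separation} and \eqref{eq:weights}, each weight changes by at most $g\rho/2$, so $\lambda_x(q_{j+1})\ge\rho/2$. Different values at $x$ would give $\|q_j-q_{j+1}\|\ge g\rho/4$, by \eqref{eq:separation}.

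\item \emph{If $y\in V\setminus\{u',v'\}$, then $\|b(q_j)-y\|>\rho$ for all $j$.}

Indeed, the node $(y,0)$ is the image of a node over a vertex other than $u$ and $v$. That node is at distance at least $1/2$ from $p_j$. Hence $\|b(q_j)-y\|\ge1/(2L)-2w>\rho$.
\end{enumerate}

Let $B$ be the bipartite graph on the nodes over $u'$ and $v'$ whose edges are given by $R_{u'v'}$ if $u'v'\in E$, and which has no edges otherwise. Let $B_0$ be its component containing $q_0=(u',s_{u'})$. We claim that for every $j$ there is $x\in\{u',v'\}$ with
\[
\lambda_x(q_j)\ge\rho\qquad\text{and}\qquad(x,(q_j)_x)\in B_0.
\]
This is clear for $j=0$. Suppose that it holds for $j$ and $x$. By (i), the node $(x,(q_{j+1})_x)$ is defined and lies in $B_0$. If $\lambda_x(q_{j+1})\ge\rho$, we keep $x$. Otherwise the support of $q_{j+1}$ is an edge $xy$, and $\|b(q_{j+1})-y\|=\lambda_x(q_{j+1})<\rho$. By (ii), $\{x,y\}=\{u',v'\}$. Since $q_{j+1}\in S(R)$, its two values form an edge of $B$. Also $\lambda_y(q_{j+1})>1-\rho\ge\rho$. So the claim holds for $j+1$ and $y$.

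For $j=N$ we get $(v',s_{v'})\in B_0$. In particular $B$ has edges, so $u'v'\in E$. If a coset contains $(\alpha,\beta)$, $(\alpha',\beta)$ and $(\alpha',\beta')$, then it contains their sum $(\alpha,\beta')$. Hence $B_0$ is complete bipartite, and $(s_{u'},s_{v'})\in R_{u'v'}$.
\end{proof}

\section{Proof of Main Theorem}\label{sec:main}

\subsection{The lower bound}

We apply the construction to the parity systems of \cite{CFI}, in the form used in \cite{Furer}. The \defin{parity space} $A_v$ of a vertex $v$ consists of the vectors over $\F_2$ that are indexed by the edges at $v$ and have an even number of ones. Its dimension is $\deg(v)-1$.

Call a graph an \defin{$(m,\nu)$-grid} if its vertices can be partitioned into \emph{cells} $V_z$, for $z\in\{0,\dots,m-1\}^\nu$, with two properties. Each cell induces a connected graph with at least one edge. Whenever $\|z-z'\|=1$, some edge joins $V_z$ to $V_{z'}$.

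\begin{Proposition}[The Parity Lemma]\label{p.parity}
Let $m\ge2$, and let $G$ be a lattice graph in $\Z^d$ that is an $(m,\nu)$-grid. Suppose that its parity spaces have an $\eps$-symmetric frame of width $w\le1/(100D)$ and gap $g$. Then there are two clouds in $\R^d$, with $O_d(|V|D^2/g)$ points each, that are not $D$-isometric, but have $\eps$-measurements that are $\ell$-WL equivalent for all $1\le\ell<m^{\nu-1}/(8\nu)$.
\end{Proposition}
\begin{proof}
Take $N=\lceil1000D^2/g\rceil$. For $F\subseteq E$, let $S_F$ be the cloud of the system
\[
R_{uv}=\{(\alpha,\beta)\mid\alpha_{uv}+\beta_{uv}=\mathbf 1_F(uv)\}.
\]
These sets are nonempty cosets, because every edge has an end of degree at least $2$. Fix an edge $e^*$. Our clouds are $S=S_\varnothing$ and $S'=S_{\{e^*\}}$. Degrees are at most $2d$, which gives the bound on the number of points. The system of $S'$ has no solution, since adding all its equations gives $0=1$. By Lemma \ref{l.rigidity}, the clouds are not $D$-isometric.

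For $x,y\in U$, define
\[
a(x,y)=\max_\gamma\|x^\gamma-y^\gamma\|.
\]
This function is invariant under shifts. The frame is $\eps$-symmetric and all twin pairs have length $\tau$, so $a$ restricts to $\eps$-measurements of $S$ and of $S'$. We show that they are $\ell$-WL equivalent. The argument is the standard one of moving the odd edge away from the points under inspection \cite{CFI,DR}, guided by a haven \cite{ST}.

\medskip
\noindent\textbf{\emph{A large component.}}
Let $X\subseteq V$ with $|X|\le2\ell+2$, so that $|X|<m^{\nu-1}/(2\nu)$. Join each of the $m^{2\nu}$ ordered pairs of cells by the path of cells that corrects the $\nu$ coordinates in order. If a given cell lies on the $i$th leg of such a path, it fixes $\nu-1$ of the $2\nu$ coordinates of the pair. So a cell lies on at most $\nu m^{\nu+1}$ paths, and more than half of the paths avoid all cells that meet $X$. By averaging over the first cell of the pair, some component $K(X)$ of $G-X$ contains more than half of the cells entirely. This component is unique. Therefore $X\subseteq Y$ implies $K(Y)\subseteq K(X)$.

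\medskip
\noindent\textbf{\emph{Moving the odd edge.}}
For a shift $\gamma$, let $\partial\gamma$ be the set of edges $uv$ with $(\gamma_u)_{uv}+(\gamma_v)_{uv}=1$. Then $\gamma$ maps $S$ onto $S_{\partial\gamma}$, and $\partial(\gamma+\delta)=\partial\gamma\mathbin\triangle\partial\delta$. Suppose that distinct edges $e,e'$ meet at $v$. The shift $\delta$ whose only nonzero coordinates are $(\delta_v)_e$ and $(\delta_v)_{e'}$ has $\partial\delta=\{e,e'\}$. By adding such shifts we get, for any two edges $e,e'$ of a connected subgraph $K$, a shift $\delta$ that vanishes outside $K$ and has $\partial\delta=\{e\}\mathbin\triangle\{e'\}$.

For a tuple $\bx$ of points, let $X(\bx)$ be the union of their supports. Call $\bx\in S^j$ and $\bx'\in(S')^j$, where $0\le j\le\ell+1$, \emph{linked} if some shift $\gamma$ maps $\bx$ to $\bx'$ and has $\partial\gamma=\{e^*\}\mathbin\triangle\{e\}$ for an edge $e$ of $K(X(\bx))$. Linked tuples have the same matrix of values of $a$. They stay linked if we delete or permute entries in the same way in both. The empty tuples are linked, by $\gamma=0$ and $e=e^*$.

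\medskip
{\bfseries Claim:} If $\bx,\bx'$ are linked and $j\le\ell$, then there is a bijection $\phi\colon S\to S'$ such that $(\bx,y)$ and $(\bx',\phi(y))$ are linked for all $y\in S$.

\smallskip
Let $\gamma$ and $e$ be as in the definition, and put $X=X(\bx)$. For each possible support $Y$, choose an edge $e_Y$ of $K(X\cup Y)\subseteq K(X)$. Choose a shift $\delta_Y$ that vanishes outside $K(X)$ and has $\partial\delta_Y=\{e\}\mathbin\triangle\{e_Y\}$. Then $\gamma_Y=\gamma+\delta_Y$ still maps $\bx$ to $\bx'$, and $\partial\gamma_Y=\{e^*\}\mathbin\triangle\{e_Y\}$. The image of $S$ under $\gamma_Y$ differs from $S'$ only in points with support $e_Y$, and $e_Y\ne Y$. So $\gamma_Y$ maps the points of $S$ with support $Y$ bijectively onto the points of $S'$ with support $Y$. Let $\phi$ agree with $\gamma_Y$ on these points, for each $Y$. This proves the claim.

\medskip
We now show by induction on $i$ that linked $\ell$-tuples have the same color $\chi^{(i)}$. This holds for $i=0$. For the step, take $\phi$ from the claim. For all $y$ and $j$ we have $a(x_j,y)=a(x'_j,\phi(y))$, and the tuples $\bx[y/j]$ and $\bx'[\phi(y)/j]$ are linked. So the multisets in $\chi^{(i+1)}(\bx)$ and $\chi^{(i+1)}(\bx')$ coincide. Finally, $\ell$ applications of the claim, starting from the empty tuples, give a bijection $S^\ell\to(S')^\ell$ that sends each tuple to a linked one. Hence the measurements are $\ell$-WL equivalent.
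\end{proof}

It remains to find an $(m,d)$-grid to which Lemma \ref{l.symmetry} applies. The \emph{type} of a point $x\in\Z^d$ is
\[
(x_1,\ x_2,\ x_3+\dots+x_d)\bmod2.
\]
Let $G_{m,d}$ be the graph on the points of $\{0,\dots,2m-1\}^d$ whose type is neither $(0,0,0)$ nor $(1,1,1)$, with all edges of length $1$. For such a point, one entry of the type differs from the other two. Let $\iota(x)\in\{1,2,3\}$ be its position. For $d=3$, this graph is a piece of the net formed by the bonds of niobium monoxide.

\begin{Lemma}\label{l.net}
The graph $G_{m,d}$ is an $(m,d)$-grid with degrees at most $2d-2$, and $\iota$ satisfies the hypothesis of Lemma \ref{l.symmetry}.
\end{Lemma}
\begin{proof}
A step in direction $\be_j$ flips entry $i=\min\{j,3\}$ of the type. Both its ends have an allowed type exactly when the other two entries are different. In that case, entry $i$ agrees with one of these two entries at one end, and with the other at the other end. So for an edge $uv$ we have $\{\iota(u),\iota(v)\}=\{1,2,3\}\setminus\{i\}$, and the indices $\iota(u),\iota(v),j$ are distinct. In particular no edge at $v$ has direction $\be_{\iota(v)}$, which bounds the degrees.

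Let $V_z$ be the set of vertices in the cube $2z+\{0,1\}^d$. The two faces of this cube on which $x_1\not\equiv x_2\pmod2$ lie entirely in $V_z$. There are other points in $V_z$, and each has a neighbor in both faces. So $V_z$ is connected and contains an edge. All eight types occur in the cube. Hence, for each $j$, the cube meets a line in direction $\be_j$ on which all types are allowed. This line joins $V_z$ to the adjacent cells in that direction.
\end{proof}

Put $w=\eps/(100D^2)$. Since $\eps<D$, we have $w\le1/(100D)$. By Lemmas \ref{l.net} and \ref{l.symmetry}, the parity spaces of $G_{m,d}$ have an $\eps$-symmetric frame of width $w$ and gap $w^{2d-3}/4$. The clouds given by Proposition \ref{p.parity} then have at most $Cm^d\eps^{-(2d-3)}$ points, where $C$ depends only on $d$ and $D$. Take the largest $m$ for which this number is at most $n$. We obtain $k_d(n,\eps,D)\ge m^{d-1}/(8d)$, and therefore
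\begin{equation}\label{eq:lower}
k_d(n,\eps,D)\ge c\,\big(n\,\eps^{2d-3}\big)^{1-1/d}
\end{equation}
for some $c=c(d,D)>0$. If $m<2$, then \eqref{eq:lower} follows from $k_d\ge1$.

For fixed $\eps$ and $D$, the clouds have $\Theta(m^d)$ points and diameter $O(m)$. Their smallest distance $\tau$ does not depend on $m$. This proves the lower bound in Theorem \ref{main}.

\subsection{The upper bound}\label{sec:upper}

Suppose that $S,S'\subseteq\R^d$ have $\ell$-WL equivalent $\eps$-measurements. Then $|S|=|S'|$. Put $\Lambda=(1+\eps)^2$. For $\bx\in S^\ell$ and $\bx'\in(S')^\ell$, write $\bx\equiv\bx'$ if the two tuples have the same color at every iteration. There are finitely many tuples, and each color determines the earlier ones. So for all large $i$, equality of the colors $\chi^{(i)}$ implies $\equiv$. The definition of the test now gives three facts.
\begin{enumerate}[(E1)]
\item For every $\bx$ there is $\bx'$ with $\bx\equiv\bx'$.
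\item If $\bx\equiv\bx'$, then for every $j$ and $y\in S$ there is $y'\in S'$ with $\bx[y/j]\equiv\bx'[y'/j]$.
\item If $\bx\equiv\bx'$, then corresponding distances inside $\bx$ and $\bx'$ agree up to a factor $\Lambda$.
\end{enumerate}

We will build a graph $H$ on $S$ whose edges control all distances and which has small separators. The tools are standard: the farthest-point order \cite{Gonzalez}, well-separated pairs \cite{CK}, and separation by a random sphere, as in \cite{AH}.

Since $D>\Lambda$, we can fix $0<\theta<1/4$ such that
\[
\Lambda':=\Lambda\,\frac{1+2\theta}{1-2\theta}\le D\qquad\text{and}\qquad\frac{1-2\theta}{\Lambda}-2\theta\Lambda'\ge\frac1D.
\]
Order $S$ by always choosing next a point farthest from the set of points already chosen. Let $\rad(x)$ be the distance from $x$ to the set of earlier points, with $\rad(x)=\infty$ for the first point. These numbers do not increase along the order. For each $\delta>0$, every point of $S$ is within distance $\delta$ of a point $u$ with $\rad(u)>\delta$. Put $\kappa=2/\theta$, and join distinct points $u,v$ in $H$ if
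\[
\|u-v\|\le\kappa\min\{\rad(u),\rad(v)\}.
\]

\begin{Lemma}\label{l.edges}
If a map $f\colon S\to S'$ preserves the length of each edge of $H$ up to a factor $\Lambda$, then it is a $D$-isometry.
\end{Lemma}
\begin{proof}
Let $x\ne y$ and $t=\|x-y\|$. Choose points $u$ and $v$ with $\rad(u),\rad(v)>\theta t$, within distance $\theta t$ of $x$ and $y$ respectively. Then $(1-2\theta)t\le\|u-v\|\le(1+2\theta)t\le\kappa\theta t$, so $uv$ is an edge of $H$. Let $L$ be the Lipschitz constant of $f$. The triangle inequality gives
\[
\frac{1-2\theta}{\Lambda}-2\theta L\ \le\ \frac{\|f(x)-f(y)\|}{t}\ \le\ \Lambda(1+2\theta)+2\theta L.
\]
Applied to a pair that attains $L$, the right inequality gives $L\le\Lambda'\le D$. The left side is then at least $1/D$. In particular $f$ is injective, and hence bijective.
\end{proof}

\begin{Lemma}[The Separator Lemma]\label{l.separator}
Let $d\ge2$ and $|S|\le n$. There is a rooted forest on $S$, of depth $O_{d,\theta}(n^{1-1/d})$, such that every edge of $H$ joins a point to one of its ancestors.
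\end{Lemma}
\begin{proof}
Let $C=C(d)$ be such that a ball of radius $4$ can be covered by $C$ balls of radius $1$. Take $W\subseteq S$ of size $m>2C$. Among the closed balls containing at least $m/(2C)$ points of $W$, choose a smallest one, with center $o$ and radius $\rho>0$. By minimality, the set $W_0=\{x\in W\mid\|x-o\|\le2\rho\}$ has at most $m/2$ points.

Choose $t\in[\rho,2\rho]$ uniformly at random, and put
\[
Z=\{x\in W\mid t-\kappa\,\rad(x)\le\|x-o\|\le t\}\subseteq W_0.
\]
If $x,y\in W$ are adjacent in $H$ and $\|x-o\|\le t<\|y-o\|$, then $x\in Z$. So the sphere of radius $t$ splits $W\setminus Z$ into two parts with no edge between them. Each part has at most $(1-1/(2C))m$ points.

List $W_0$ as $x_1,x_2,\dots$ in the order of $S$. For $j\ge2$, the first $j$ points are pairwise at distance at least $\rad(x_j)$, and so $\rad(x_j)\le4\rho$. The open balls of radius $\rad(x_j)/2$ around them are disjoint and lie within distance $4\rho$ of $o$. Comparing volumes gives $\rad(x_j)\le8\rho j^{-1/d}$. The probability that $x_j\in Z$ is at most $\kappa\,\rad(x_j)/\rho$. Hence, for some $t$,
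\[
|Z|\le1+8\kappa\sum_{j=2}^mj^{-1/d}=O(m^{1-1/d}).
\]
To build a forest on $W$, arrange $Z$ in a path, and attach below it the forests built recursively for the two parts. Sets of size at most $2C$ are simply arranged in a path. For $W=S$, the depth is bounded by a geometric series with sum $O(n^{1-1/d})$.
\end{proof}

Let $\ell=O(n^{1-1/d})$ be the bound on the depth from Lemma \ref{l.separator}, where roots have depth $1$. We define $f\colon S\to S'$ going down the forest, and we keep a pair of equivalent $\ell$-tuples at each point. Let $y$ have depth $j$. Let $\bx\equiv\bx'$ be the pair kept at its parent, or any pair given by (E1) if $y$ is a root. By (E2), choose $f(y)$ with $\bx[y/j]\equiv\bx'[f(y)/j]$, and keep this pair at $y$. The first $j$ entries of these two tuples are the points on the path from the root to $y$ and their images under $f$. By (E3), $f$ preserves every edge of $H$ up to a factor $\Lambda$. By Lemma \ref{l.edges}, it is a $D$-isometry. This completes the proof of Theorem \ref{main}.

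\section{On the precision needed for bounded order}\label{sec:precision}

In this section we prove Theorem \ref{precision}. Part (c) is inequality \eqref{eq:lower} for $d=3$, together with the inclusion $\R^3\subseteq\R^d$.

For part (a), we locate points by their distances to $d+1$ anchors. This is known to give positions up to an error of order $\sqrt\eps$ times the diameter \cite{ATV}. Such an error can be much larger than the short distances, so we choose new anchors inside every cluster.

\begin{proof}[Proof of Theorem \ref{precision}(a)]
Put $h=d+1$ and assume $\eps\le1$. Let $S$ and $S'$ have at most $n$ points and $2h$-WL equivalent $\eps$-measurements.

We define a tree of \emph{clusters} with root $S$. Let $Q$ be a cluster of diameter $\Delta_Q>0$. Its children are the components of the graph that joins points of $Q$ at distance at most $\Delta_Q/(2n)$. Each child has diameter at most $\Delta_Q/2$, and points in different children are more than $\Delta_Q/(2n)$ apart. The leaves of the tree are single points.

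For each cluster $Q$, choose a simplex of maximal volume in the affine span of $Q$, with vertices in $Q$. List its vertices as $u^Q_1,\dots,u^Q_h$, repeating some if necessary. Let $t^Q_1,\dots,t^Q_h$ be the barycentric coordinates on the affine span, with the repeated entries getting coordinate $0$. By Cramer's rule and maximality, $|t^Q_i(x)|\le1$ for all $x\in Q$.

Next we choose points $v^Q_1,\dots,v^Q_h\in S'$, going down the tree. For the root, we apply (E1) to a tuple whose first half is $(u^S_i)_i$. To pass from $Q$ to a child $Q'$, we keep the half that holds the anchors of $Q$, and use (E2) to overwrite the other half with the anchors of $Q'$. By (E3), and since $\Lambda^2-1\le15\eps$, corresponding squared distances in the tuples
\[
(u^Q_1,\dots,u^Q_h,u^{Q'}_1,\dots,u^{Q'}_h)\qquad\text{and}\qquad(v^Q_1,\dots,v^Q_h,v^{Q'}_1,\dots,v^{Q'}_h)
\]
differ by at most $15\eps\Delta_Q^2$. Write these tuples as $(u_i)$ and $(v_i)$. Whenever $\sum_it_i=0$, we have $\|\sum_it_iu_i\|^2=-\frac12\sum_{i,j}t_it_j\|u_i-u_j\|^2$, and likewise for the $v_i$. If also $\sum_i|t_i|\le2h$, the two squared norms differ by at most $30h^2\eps\Delta_Q^2$. Hence
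\begin{equation}\label{eq:affine}
\Big|\,\big\|\textstyle\sum_it_iu_i\big\|-\big\|\sum_it_iv_i\big\|\,\Big|\le\xi\Delta_Q,\qquad\text{where }\xi=6h\sqrt\eps.
\end{equation}

Define the affine map $f_Q(x)=\sum_it^Q_i(x)v^Q_i$, and put $f(x)=f_{\{x\}}(x)\in S'$. We use \eqref{eq:affine} twice. First, for $x,y\in Q$, the coefficients $t^Q_i(x)-t^Q_i(y)$ give
\[
\big|\,\|f_Q(x)-f_Q(y)\|-\|x-y\|\,\big|\le\xi\Delta_Q.
\]
Second, the relation $\sum_it^Q_i(u^{Q'}_j)u^Q_i-u^{Q'}_j=0$ gives $\|f_Q(u^{Q'}_j)-v^{Q'}_j\|\le\xi\Delta_Q$. As $f_Q$ is affine, it follows that $\|f_Q(x)-f_{Q'}(x)\|\le h\xi\Delta_Q$ for all $x\in Q'$. Diameters at least halve at each step down the tree. Summing along the path from $Q$ to $\{x\}$, we get $\|f_Q(x)-f(x)\|\le2h\xi\Delta_Q$ for all $x\in Q$.

Now let $x\ne y$, and let $Q$ be the smallest cluster containing both. Then $\Delta_Q\le2n\|x-y\|$, so
\[
\big|\,\|f(x)-f(y)\|-\|x-y\|\,\big|\le(4h+1)\xi\Delta_Q\le60h^2n\sqrt\eps\,\|x-y\|.
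\]
If $60h^2n\sqrt\eps\le1-1/D$, then $f$ preserves all distances up to a factor $D$. Since $|S|=|S'|$, it is a $D$-isometry.
\end{proof}

For part (b), we use the two extra dimensions to make the whole frame orthogonal to the graph. The error caused by a shift then becomes quadratic in the width.

\begin{proof}[Proof of Theorem \ref{precision}(b)]
It suffices to treat $d=5$. For $0\le i,j<m$, let the cell $(i,j)$ consist of the left vertex $(2i+j,j)$ and the right vertex $(2i+j+1,j)$, in the plane spanned by $\be_1,\be_2$. Join its right vertex to the left vertices of the cells $(i,j)$, $(i+1,j)$ and $(i,j+1)$, when these exist. Scale the picture by $2$, and subdivide each edge at its midpoint. Add each midpoint to the cell of one of its neighbors. The result is a lattice graph with $O(m^2)$ vertices that is an $(m,2)$-grid.

Every edge joins an original vertex, whose parity space has dimension at most $2$, to a midpoint, whose parity space has dimension $1$. Choose bases of these spaces. With $w=\sqrt\eps/(100D^2)\le1/(100D)$, define
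\[
c_v(\alpha)=\frac w2\sum_j(-1)^{\alpha_j}\be_{2+j}\ \text{ for original vertices},\qquad c_v(\alpha)=\frac w2(-1)^{\alpha_1}\be_5\ \text{ for midpoints}.
\]
This is a frame of width $w$ and gap $w$. We check that it is $\eps$-symmetric. For samples $p,q$, put $z_x=\lambda_x(p)c_x(p_x)-\lambda_x(q)c_x(q_x)$. These vectors are orthogonal to the plane of the graph. So $\|p-q\|\ge\|b(p)-b(q)\|$, and
\[
\|p-q\|^2=\|b(p)-b(q)\|^2+\sum_x\|z_x\|^2+\sum_{x\ne y}\langle z_x,z_y\rangle.
\]
A shift only changes the signs of some coordinates of each $z_x$, so it preserves the first two terms. Consider the third. A vertex $x$ that lies in both supports is adjacent to every other vertex of the two supports, so it contributes nothing. Every other vertex has $\|z_x\|\le w|\lambda_x(p)-\lambda_x(q)|$. By \eqref{eq:weights}, the third term is at most $4w^2\|b(p)-b(q)\|^2$ in absolute value, both before and after the shift. Thus a shift multiplies $\|p-q\|^2$ by at most $1+8w^2$, and $\|p-q\|$ by at most $1+4w^2$. Since $(1+4w^2)(1+3w^2)\le1+\eps$, the frame is $\eps$-symmetric.

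Proposition \ref{p.parity} now gives clouds with at most $Cm^2/\sqrt\eps$ points, where $C=C(D)$, on which all orders below $m/16$ fail. Taking the largest $m$ with $Cm^2/\sqrt\eps\le n$ gives $k_5(n,\eps,D)\ge c\,(n\sqrt\eps)^{1/2}=c\,(\eps n^2)^{1/4}$. As before, the case $m<2$ is trivial.
\end{proof}

\section{Approximate isometry is NP-hard in $\R^3$}\label{sec:hardness}

An instance of \emph{Label Cover} with $r$ labels consists of a nonempty set $\mathcal E\subseteq\{0,\dots,m-1\}^2$ and a map $\varphi_{ij}\colon\{1,\dots,r\}\to\{1,\dots,r\}$ for each $(i,j)\in\mathcal E$. A labeling gives a label to each of $m$ rows and to each of $m$ columns. It satisfies $(i,j)$ if $\varphi_{ij}$ maps the label of row $i$ to the label of column $j$. We use the following consequence of the PCP theorem and parallel repetition.

\begin{Theorem}[\cite{ALMSS,Raz}]\label{labelcover}
For every $\delta>0$ there is $r$ such that it is NP-hard to distinguish instances with $r$ labels in which some labeling satisfies all of $\mathcal E$ from instances in which every labeling satisfies at most $\delta|\mathcal E|$ pairs.
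\end{Theorem}

We turn an instance into a linear system whose solutions with few ones correspond to good labelings, as in \cite{ABSS}. The lengths of the twin pairs then convert the number of ones into distortion.

\begin{proof}[Proof of Theorem \ref{hardness}]
By decreasing $\eps$ and increasing $D$, we may assume that both are rational. Put $h=\log D/\log(1+\eps)$, choose $\delta<h^{-2}$, and take $r$ from Theorem \ref{labelcover}.

Given an instance, we form a subgraph $G$ of $G_{m,3}$. Row $i$ is the path on the points $(x,2i,1)$, and column $j$ is the path on the points $(2j+1,y,0)$, where $0\le x,y<2m$. For each $(i,j)\in\mathcal E$ we add the edge from $(2j+1,2i,1)$ to $(2j+1,2i,0)$. Let $A_v=\F_2^r$ for all $v$, and let $|\alpha|$ be the number of ones in $\alpha$. The system $R$ is defined as follows.
\begin{itemize}
\item An edge inside a row or a column gets the coset $\{(\alpha,\alpha)\mid|\alpha|\text{ is odd}\}$.
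\item The edge from row $i$ to column $j$ gets the graph of the linear map that sends the $k$th basis vector to the $\varphi_{ij}(k)$th basis vector, for each $k$.
\end{itemize}
Use the frame from Lemma \ref{l.symmetry} with $w=\eps/(100D^2)$, and take $N=\lceil1000D^2/g\rceil$. Give the twin pair of the node $(v,\alpha)$ length $\tau(1+\eps)^{-|\alpha|}$. The clouds $S(R^0)$ and $S(R)$ have $O(m^2)$ points with rational coordinates, and they can be computed in polynomial time.

Suppose that some labeling satisfies all of $\mathcal E$. Assign to each vertex the basis vector of the label of its row or column. This is a solution $s$ of $R$ with $|s_v|=1$ for all $v$. As a shift, it maps $S(R^0)$ onto $S(R)$. It multiplies the length of each twin pair by $(1+\eps)^{\pm1}$. It preserves all other distances up to a factor $1+\eps$, because the frame is $\eps$-symmetric. So the clouds are $(1+\eps)$-isometric.

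Conversely, suppose that the clouds are $D$-isometric. Let $s$ be the solution given by Lemma \ref{l.rigidity}. The twin pair of $(v,s_v)$ is the image of a pair of length $\tau$. Hence $(1+\eps)^{|s_v|}\le D$, that is, $|s_v|\le h$. The solution is constant and nonzero on each row and each column. So the positions of its ones give each row and column a nonempty list of at most $h$ labels. For $(i,j)\in\mathcal E$, every label in the list of column $j$ is the image under $\varphi_{ij}$ of a label in the list of row $i$. Choosing a label from each list independently and uniformly therefore satisfies $(i,j)$ with probability at least $h^{-2}$. Thus some labeling satisfies more than $\delta|\mathcal E|$ pairs.
\end{proof}

\begin{Remark}
In \cite{KRS,PS}, the distortion of a bijection is the product of its Lipschitz constant and that of its inverse. Our two clouds have the same smallest distance, so both constants are at least $1$. A bijection of distortion at most $D$ is therefore a $D$-isometry. Hence, for $D>(1+\eps)^2$, it is NP-hard to distinguish minimum distortion at most $(1+\eps)^2$ from minimum distortion greater than $D$.
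\end{Remark}

\section{Conclusion and open problems}

The completeness of the geometric WL test at bounded order depends on the precision growing with the size of the cloud. In every dimension $d\ge3$, a fixed number of significant bits forces order $\Theta(n^{1-1/d})$, and bounded order requires $\Theta(\log n)$ bits. For $d\ge5$, $2\log_2n+O(1)$ bits suffice and $2\log_2n-\omega(1)$ bits do not. For $d=3,4$, our bounds leave the constant in front of $\log_2n$ between $1/3$ and $2$.

The plane remains open. Section \ref{sec:upper} gives $k_2(n,\eps,D)=O(\sqrt n)$, but our construction needs three pairwise orthogonal directions. We do not know whether $k_2(n,\eps,D)$ is bounded when $\eps$ is small and $D$ is large. It is also open whether the lower bound in $\R^3$ persists when the errors come from one fixed rounding rule instead of being chosen in the worst case.

\end{document}
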